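# On the Limits of Improved Union Bounds for Linear Programming Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the union bound on the Linear Programming (LP) decoding error probability over the Gaussian channel can be improved, in the worst case, by Bonferroni-type inequalities. A bound has order $k$ if it is valid for arbitrary events and uses only the probabilities of intersections of at most $k$ of them. We apply such bounds to the error events of the fundamental cone generators. For every fixed $k$, we construct sparse parity-check matrices of length $n$ for which the best bound of order $k$ equals one at a signal-to-noise ratio proportional to $n$, where the true error probability is exponentially small. Over matrices with at most $n$ rows and columns, the worst-case loss at a fixed error rate is $(10+o(1))\log_{10}n$ dB for every $k\le(\ln n)^{1/40}$, as it is for the plain union bound. On the same two-parameter family we find the asymptotic performance of the spanning-tree bound of Gidon and Be'ery. For two values of one parameter, its gain over the union bound is unbounded. For all larger values the gain tends to an explicit constant, and no bound of order two or three has a larger limiting gain.

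## I. Introduction

An LP decoder [2] fails on an Additive White Gaussian Noise (AWGN) channel when the received vector falls in one of finitely many half-spaces. There is one half-space for each generator of the fundamental cone [3], [4]. Summing their probabilities gives the LP Union Bound (LP-UB). For High-Density Parity-Check (HDPC) codes the half-spaces overlap heavily, and the sum can be very inaccurate [1], [5].

Gidon and Be'ery [1] subtract part of the overlap along a spanning tree of the generators, using Hunter's inequality [6]. Their Improved LP Union Bound (ILP-UB) gained up to 0.37 dB on selected groups of generators, and it gained more when the average angle of the minimum spanning tree was smaller. They proposed the third-order cherry-tree bound [7] as the next step. This raises two questions: how large can the gain of the ILP-UB be, and how much of the remaining gap can higher orders close?

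The best bound of a given order is the value of Hailperin's linear program [8], which is NP-hard in general already for order two [9]. A lower bound on this value applies to every inequality of that order, whatever its coefficients or its computational cost.

The closest earlier limitations are of two kinds. For maximum-likelihood decoding, Twitto and Sason [10] proved that two particular Hunter-type refinements of the tangential-sphere bound leave its error exponent unchanged. For $N$ arbitrary events and $k=O(\sqrt N)$, Linial and Nisan [11] proved that intersections of order $k$ can leave the union probability undetermined by a factor $\Theta(N/k^2)$. Their events are chosen freely. Ours are exponentially many half-spaces in dimension $n$, and must be the complete set of error events of a parity-check matrix. We know of no earlier lower bound on Hailperin's program for such events.

We answer both questions in the worst case, with one explicit family $H_{q,m}$ of length $n=1+m(q+3)$. Fix a target error rate and $q$, and let $m\to\infty$. The decoder reaches the target at a Signal-to-Noise Ratio (SNR) of $O(\ln n)$, while the LP-UB needs $(1+o(1))\frac m6\ln q$.

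1. For $q=2,3$, the ILP-UB predicts the required SNR to within $o(1)$ dB. It gains $10\log_{10}(n/\ln n)+O(1)$ dB over the LP-UB (Theorem 6).
2. For $q\ge4$, the ILP-UB and the best bounds of orders two and three all need $(1+o(1))\frac m6\ln(q/3)$. Cherry trees therefore add only $o(1)$ dB on these matrices (Theorem 9).
3. For every $k$ and every sufficiently large $q$, all bounds of order $k$ need an SNR of at least $m/25$ (Theorem 12). The resulting worst-case loss is tight to first order in decibels (Corollary 13).

The matrices are designed for this purpose, and the size of $q$ needed in the third result is very large.

Sec. II defines the bounds, and Sec. III gives the matrices and their generators. Secs. IV, V and VI prove the three results in turn. Sec. VII derives the worst-case loss and discusses its scope, and Sec. VIII concludes.

## II. Preliminaries and Definitions

### A. LP Decoding and the Union Bounds

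The *fundamental cone* $\mathcal K(H)$ consists of the vectors $\omega\in\mathbb R_+^n$ such that, on the support of each row of $H$, no entry exceeds the sum of the others. The set $\mathcal G$ of *generators* contains one vector on each extreme ray. The pseudo-weight of $g$ is $w_p(g)=\|g\|_1^2/\|g\|_2^2$.

We assume that the all-zeros codeword is sent, and scale the received vector to $y=\mathbf 1+\sigma z$ with $z$ standard Gaussian. The SNR is $s=1/(2\sigma^2)=RE_b/N_0$, where $R$ is the code rate. Let $\varphi$ and $Q$ be the standard Gaussian density and tail. The pairwise error event of $g$ is $E_g=\{\langle g,y\rangle\le0\}$, and [3], [4]

$$P_g=\Pr(E_g)=Q\Big(\sqrt{2s\,w_p(g)}\Big)\le e^{-s\,w_p(g)},\qquad P_e=\Pr\Big(\bigcup_{g\in\mathcal G}E_g\Big).$$

No error occurs when all the $y_i$ are positive, so

$$P_e\le ne^{-s}.\tag{1}$$

The LP-UB is $\sum_gP_g$. With $\theta_{gg'}$ the angle between $g$ and $g'$, the ILP-UB [1, Sec. V] is

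$$\sum_gP_g+\min_\tau\sum_{(g,g')\in\tau}\min\Big\{-\min(P_g,P_{g'})+\frac{\theta_{gg'}}{2\pi}e^{-s\max(w_p(g),w_p(g'))},\ -P_gP_{g'}\Big\},\tag{2}$$

where $\tau$ ranges over the spanning trees on $\mathcal G$. It is shown in [1] that each edge term is at least $-\Pr(E_g\cap E_{g'})$; the case of equal pseudo-weights follows by continuity. Hence (2) is at least Hunter's bound.

**Definition 1.** Fix a target error rate $\varepsilon\in(0,1/2)$. The *required SNR* of a bound $B$, or of $B=P_e$, is $s(B)=\inf\{s>0:B\le\varepsilon\}$. The *loss* of $B$ is $10\log_{10}\big(s(B)/s(P_e)\big)$ dB. ∎

### B. Bounds of Order $k$

**Definition 2.** Let $B_k$ be the maximum of $\Pr(\bigcup_gE'_g)$ over all families of events $(E'_g)_{g\in\mathcal G}$, on any probability space, such that

$$\Pr\Big(\bigcap_{g\in S}E'_g\Big)=\Pr\Big(\bigcap_{g\in S}E_g\Big)\quad\text{whenever }1\le|S|\le k.\qquad∎$$

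Every bound of order $k$, linear or not, is at least $B_k$. In particular, every cherry-tree bound is at least $B_3$, and

$$P_e\le\cdots\le B_3\le B_2\le\text{ILP-UB}\le\text{LP-UB}.\tag{3}$$

Let $X\in\{0,1\}^{\mathcal G}$ be the vector of indicators of the events $E_g$. Polynomials on a binary cube are taken to be multilinear. We call $p$ a *Bonferroni polynomial* if $p(\mathbf 0)=0$ and $p(x)\ge1$ for all binary $x\ne\mathbf 0$. Setting some of its variables to zero leaves a Bonferroni polynomial in the others.

**Lemma 3.** *If $\mathbb E\,p(X)\ge1$ for every Bonferroni polynomial $p$ of degree at most $k$, then $B_k=1$.*

*Proof.* By linear programming duality [8], $B_k$ is the minimum of $\mathbb E\,p(X)$ over polynomials of degree at most $k$ with $p(\mathbf 0)\ge0$ and $p\ge1$ elsewhere. If $p(\mathbf 0)\ge1$, the expectation is at least one. Otherwise, apply the hypothesis to $(p-p(\mathbf 0))/(1-p(\mathbf 0))$. ∎

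## III. The Parity-Check Matrices and Their Generators

**Definition 4.** Let $q\ge2$ and $m\ge2$, and write $[q]=\{1,\dots,q\}$. The columns of $H_{q,m}$ are a *head* bit $v_0$ and $m$ *levels*. Level $j$ has a set $V_j$ of three *spine* bits, one of which is called $v_j$, and $q$ *option* bits $(j,1),\dots,(j,q)$. Each level has four rows:

- two rows of weight two, joining $v_j$ to each of the other bits of $V_j$;
- a *link row* with support $\{v_{j-1}\}\cup V_j$;
- a *block row* with support $\{v_j,(j,1),\dots,(j,q)\}$. ∎

In a codeword, the head and spine bits share one value, which is also the parity of the option bits of each level. The code has length $n=1+m(q+3)$ and dimension $1+m(q-1)$. The column weights are at most 5, and the row weights are at most $\max(4,q+1)$.

Let $e_i$ denote a unit vector, and let $b_{j,a}$ be the indicator vector of $V_j\cup\{(j,a)\}$.

**Lemma 5.** *Up to scaling, the generators of $\mathcal K(H_{q,m})$ are the* pairs *$e_{(j,a)}+e_{(j,a')}$ with $a\ne a'$, and the vectors*

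$$g_{0,\mathbf a}=e_{v_0}+\sum_{j=1}^m3^{-j}b_{j,a_j},\qquad g_{i,\mathbf a}=\sum_{j=i}^m3^{-j}b_{j,a_j}\quad(1\le i\le m),$$

*with all $a_j\in[q]$.*

*Proof.* A vector $\omega$ in the cone is constant on each $V_j$. Call this value $u_j$, and let $u_0$ be the head entry. Link row $j$ then imposes only $u_{j-1}\le3u_j$. Hence $3^ju_j=\sum_{i\le j}c_i$ with all $c_i\ge0$.

The cone of a single check is generated by its words of weight two. The option entries of level $j$ are therefore $u_j$ times a probability vector $\pi_j$, plus a nonnegative combination of pairs. So $\omega$ equals $\sum_ic_i\,\mathbb E\,g_{i,\mathbf a}$ plus a nonnegative combination of pairs, where the $a_j$ are drawn from the $\pi_j$.

Each listed vector lies in the cone, and it remains to see that it is extreme. A summand of $g_{i,\mathbf a}$ within the cone has at most one nonzero option per level, so that option equals $u_j$. It also satisfies $u_{j-1}=3u_j$ for $j>i$, because these inequalities are tight for $g_{i,\mathbf a}$. Thus it is a multiple of $g_{i,\mathbf a}$. A summand of a pair has two equal entries, so it is a multiple of the pair. ∎

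We call the vectors $g_{i,\mathbf a}$ with a given $i$ *class $i$*. Pairs have pseudo-weight 2. Class $i\ge1$ has pseudo-weight $8(1-3^{-\ell})/(1+3^{-\ell})$ with $\ell=m-i+1$. This is 4 for $i=m$ and at least 6.4 otherwise. Class 0 has $q^m$ members, of pseudo-weight

$$w_0=\frac{2(3-2\cdot3^{-m})^2}{3-9^{-m}}<6,\qquad w_0\to6\ \text{ as }m\to\infty.$$

Two facts will be used repeatedly. First, if all outputs other than the head output $y_0$ are positive, only events of class 0 can occur. Second, one pair from each level gives $m$ independent events, so $P_e\ge1-(1-Q(2\sqrt s))^m$. For each fixed $\delta>0$, this gives

$$P_e\to1\quad\text{as }m\to\infty,\text{ uniformly in }q\text{ and in }s\le(\tfrac12-\delta)\ln m.\tag{4}$$

## IV. The Gain of the Improved Union Bound

**Theorem 6.** *For $H_{q,m}$,*

$$\text{ILP-UB}\le mq^2e^{-2s}+m(m+1)\max(1,q/3)^m e^{-w_0s}.\tag{5}$$

*For fixed $q$ and $m\to\infty$ we have $s(\text{LP-UB})\sim\frac m6\ln q$. If $q\in\{2,3\}$, then $s(\text{ILP-UB})\sim s(P_e)\sim\frac12\ln m$.*

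*Proof.* The pairs and class $m$ together have at most $mq^2$ members. They contribute at most $mq^2e^{-2s}$ to the first sum in (2).

In each of the other $m$ classes, form a tree by joining $\mathbf a\ne(1,\dots,1)$ to the word obtained by changing its last entry other than 1 to 1. Fewer than $q^r$ edges change the $r$-th entry of the word.

Two vectors of equal norm satisfy $\theta_{gg'}/2\pi\le\|g-g'\|_2/(4\|g\|_2)$. An edge at level $j$ has $\|g-g'\|_2=\sqrt2\,3^{-j}$. Also $\|g\|_2\ge1$ in class 0, and $\|g\|_2\ge2\cdot3^{-i}$ in class $i\ge1$. So an edge that changes the $r$-th entry has $\theta_{gg'}/2\pi\le3^{-r}$.

Use the first expression of the inner minimum in (2) on these edges. All but one of the terms $P_g$ of the class cancel, and the class contributes at most $e^{-w_0s}\sum_{r=0}^m(q/3)^r$. Complete the forest to a spanning tree with arbitrary edges, whose terms are negative. This proves (5).

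The classes have at most $3q^m$ members in total, so

$$q^mQ(\sqrt{12s})\le\text{LP-UB}\le mq^2e^{-2s}+3q^me^{-w_0s}.\tag{6}$$

This gives $s(\text{LP-UB})$. For $q\le3$, the right side of (5) tends to zero at $s=(\frac12+\delta)\ln m$. Together with (3) and (4), this proves the last claim. ∎

**Example 7.** The matrix $H_{2,100}$ has length 501. Take $\varepsilon=10^{-2}$. The left side of (6) exceeds $\varepsilon$ at $s=11.5$, and the right side of (5) is below $\varepsilon$ at $s=5.31$. Thus the ILP-UB gains more than 3.3 dB. ∎

## V. Bounds of Orders Two and Three

In this section, we show that the factor $(q/3)^m$ in (5) cannot be avoided at order three. The lemma below uses the classical idea of writing a distance as a mixture of cuts [13].

Let $0\le h<m$ and $0<\sigma\le\eta/2$. Let $\xi_{j,a}$, for $h<j\le m$ and $a\in[q]$, be independent $\mathcal N(0,\sigma^2)$ variables conditioned on $|\xi_{j,a}|<\eta$. For $\mathbf a=(a_{h+1},\dots,a_m)$ put

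$$Z_{\mathbf a}=\sum_{j>h}3^{-j}\xi_{j,a_j},\qquad Y_{\mathbf a}(t)=1[Z_{\mathbf a}\le t].$$

Note that $|Z_{\mathbf a}|<\eta/2$.

**Lemma 8.** *Every Bonferroni polynomial $p$ of degree at most three in these $q^{m-h}$ variables satisfies*

$$\int_{-2\eta}^{2\eta}\mathbb E\,p(Y(t))\,dt\ge\frac{\sigma\,3^{-m}q^{m-h}}{36}.$$

*Proof.* Let $\psi(\beta)$ be the mean of $p$ on independent Bernoulli($\beta$) inputs. It has degree at most three, is nonnegative on $[0,1]$, and vanishes at zero. Hence

$$q^{m-h}\le\sum_{\mathbf a}p(e_{\mathbf a})=\psi'(0)=12\psi(\tfrac12)-\tfrac{32}3\psi(\tfrac34)+3\psi(1)\le12\psi(\tfrac12)+3\psi(1).\tag{7}$$

Put $\bar p(x)=p(x)+p(\mathbf 1-x)\ge0$. In $\pm1$ variables, the terms of odd degree cancel. So for some real coefficients $d_{\mathbf a\mathbf a'}$,

$$\bar p(x)=\psi(1)+\sum_{\{\mathbf a,\mathbf a'\}}d_{\mathbf a\mathbf a'}1[x_{\mathbf a}\ne x_{\mathbf a'}].$$

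Let $A$ be the integral in the lemma. Since $Z$ and $-Z$ have the same law,

$$2A=\int_{-2\eta}^{2\eta}\mathbb E\,\bar p(Y(t))\,dt=4\eta\,\psi(1)+\sum d_{\mathbf a\mathbf a'}\,\mathbb E|Z_{\mathbf a}-Z_{\mathbf a'}|.\tag{8}$$

Let $\rho_j(v)=|\mathbb E\exp(\mathrm iv3^{-j}\xi_{j,1})|^2$. For each nonempty $J\subseteq\{h+1,\dots,m\}$ define

$$c_J=\frac4\pi\int_0^\infty\prod_{j\in J}(1-\rho_j(v))\prod_{j>h,\,j\notin J}\rho_j(v)\,\frac{dv}{v^2}\ \ge0.$$

Let $D$ be the set of levels at which $\mathbf a$ and $\mathbf a'$ differ. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos vx)v^{-2}dv$ gives

$$\mathbb E|Z_{\mathbf a}-Z_{\mathbf a'}|=\frac2\pi\int_0^\infty\Big(1-\prod_{j\in D}\rho_j(v)\Big)\frac{dv}{v^2}=\frac12\sum_{J:\,J\cap D\ne\emptyset}c_J.\tag{9}$$

Taking $D$ to be all the levels shows that $\sum_Jc_J\le2\eta$.

Define a random binary vector $x^J$ by $x^J_{\mathbf a}=\bigoplus_{j\in J}\zeta_{j,a_j}$, where the $\zeta_{j,a}$ are independent fair bits. Then $\Pr(x^J_{\mathbf a}\ne x^J_{\mathbf a'})$ is $1/2$ if $J$ meets $D$, and zero otherwise. By (8) and (9),

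$$2A=\sum_Jc_J\,\mathbb E\,\bar p(x^J)+\Big(4\eta-\sum_Jc_J\Big)\psi(1).$$

All the terms are nonnegative. For the full set $J^*$, any two entries of $x^{J^*}$ differ with probability $1/2$, so $\mathbb E\,\bar p(x^{J^*})=2\psi(\frac12)$. Therefore

$$A\ge c_{J^*}\psi(\tfrac12)+\eta\,\psi(1).\tag{10}$$

The density of $\xi_{j,1}$ is unimodal and at most $1/(2\sigma)$. Its total variation is thus at most $1/\sigma$, which gives $\rho_j(v)\le(3^j/\sigma v)^2$. For $v\ge2\cdot3^m/\sigma$ we get $\sum_j\rho_j(v)\le9/32$, and hence $\prod_j(1-\rho_j(v))\ge2/3$. Integrating over this range gives $c_{J^*}\ge\sigma3^{-m}/3$. Since also $\eta\ge\sigma3^{-m}/12$, the lemma follows from (7) and (10). ∎

**Theorem 9.** *For $H_{q,m}$ with fixed $q\ge4$ and $m\to\infty$,*

$$s(B_3)\sim s(B_2)\sim s(\text{ILP-UB})\sim\frac m6\ln\frac q3 .$$

*Proof.* The upper bounds follow from (3) and (5). By (4), it suffices to bound $B_3$ from below for $s\ge\frac14\ln m$. In this range $\sigma\to0$ uniformly.

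Fix $h\ge1$ and put $\eta=9^{-h}/10$. For $j\le h$, set $y_i^*=1-2\cdot3^{-j}$ on the four bits of $V_j\cup\{(j,1)\}$. Set $y_i^*=1$ on all other non-head bits. Let $\mathcal A$ be the event that $|y_i-y_i^*|<\eta$ for every non-head bit.

For large $m$, a shifted bit of level $j$ meets its condition with probability at least

$$\frac{\eta}{\sigma\sqrt{2\pi}}e^{-4\cdot9^{-j}s}\ge e^{-4\cdot9^{-j}s}.$$

Every other bit meets its condition with probability $1-o(1)$. Since $\sum_{j\ge1}16\cdot9^{-j}=2$, we have $\Pr(\mathcal A)\ge e^{-2s-o(m)}$.

Condition on $\mathcal A$. All non-head outputs are then positive, so only class 0 matters. The variables $\xi_{j,a}=y_{(j,a)}-1$ with $j>h$ are distributed as in Lemma 8. Put

$$c=\sum_{j=1}^m3^{-j}\sum_{i\in V_j}y_i+\sum_{j\le h}3^{-j}y_{(j,1)}+\sum_{j>h}3^{-j},\qquad t=-y_0-c.$$

Then

$$\langle g_{0,\mathbf a},y\rangle=-t+Z_{(a_{h+1},\dots,a_m)}+\sum_{j\le h}3^{-j}\big(y_{(j,a_j)}-y_{(j,1)}\big).$$

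Each term of the last sum with $a_j\ne1$ is at least $2\cdot9^{-h}-\eta=19\eta$. So for $|t|\le2\eta$, only generators with $a_1=\dots=a_h=1$ can have their events occur. Their indicator vector is $Y(t)$.

We have $0<c\le1+9^{-h}+2\eta$, so $|t|\le2\eta$ implies $|y_0-1|\le2(1+9^{-h})$. Given all non-head outputs, the density of $t$ on $[-2\eta,2\eta]$ is therefore at least

$$\frac1{\sigma\sqrt{2\pi}}\,e^{-4(1+9^{-h})^2s}.$$

Let $p$ be a Bonferroni polynomial of degree at most three. As $p\ge0$, we may discard all outcomes outside $\mathcal A\cap\{|t|\le2\eta\}$. Lemma 8 then gives, uniformly in $p$ and $s$,

$$\mathbb E\,p(X)\ge(q/3)^m\exp\big(-(6+9^{1-h})s-o(m)\big).$$

By Lemma 3, $\liminf_m s(B_3)/m\ge\ln(q/3)/(6+9^{1-h})$. Now let $h\to\infty$. ∎

## VI. Bounds of Arbitrary Order

The previous proof does not extend beyond order three, since $\bar p$ is then no longer quadratic. We use a different argument, which gains a constant factor at each level.

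Far in its tail, the Gaussian density is nearly exponential. Moving a threshold there changes how many options pass it, but hardly changes their distribution relative to it. Polynomial extrapolation, in the spirit of [11], then isolates a single option. A product of complex measures adds up these contributions with square-root cancellation. Imaginary Riesz products of this kind are familiar from Halász's lower bound on $L^1$ discrepancy [14].

Fix $k\ge1$ and set

$$K=(2k+1)^2,\qquad L=e^{60}K^{18},\qquad T_0=\sqrt L\,\ln(KL),\qquad q_k=\Big\lceil\frac{T_0}{K\varphi(T_0)}\Big\rceil .$$

Then $\ln q_k=O(k^{37})$. For $q\ge q_k$, define $T\ge T_0$ by $\varphi(T)/T=1/(Kq)$. Since $T\ge K$, we have $q>e^{T^2/2}\ge2L$.

**Lemma 10.** *A real polynomial $S$ of degree less than $k$ satisfies $|S(0)|\le4k^2\int_{1/K}^1|S(v)|\,dv$.*

*Proof.* Map $[1/K,1]$ affinely onto $[-1,1]$ so that $0$ goes to $x_0=(K+1)/(K-1)$, and expand $S$ in Legendre polynomials $P_j$. These satisfy $|P_j|\le1$ on $[-1,1]$ and $|P_j(x_0)|\le(x_0+\sqrt{x_0^2-1})^j$ [15]. The last expression equals $(1+1/k)^j\le e$.

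The $j$-th coefficient is at most $2j+1$ times the mean of $|S|$ on $[1/K,1]$. So $|S(0)|$ is at most $ek^2$ times this mean. The interval has length at least $8/9$, and $9e/8<4$. ∎

Let $\mu$ be the law of $T(T+z)$, for a standard Gaussian $z$, restricted to $[0,\infty)$ without renormalization. Its density is

$$\frac1{Kq}\exp\Big(w-\frac{w^2}{2T^2}\Big),\qquad w\ge0,\tag{11}$$

and its mass is $1-Q(T)\ge1-1/(Kq)$.

For $W\in[0,\infty)^{m\times q}$ and $\mathbf a\in[q]^m$ put

$$U^{(m)}_{\mathbf a}(t,W)=1\Big[\sum_{j=1}^m3^{1-j}W_{j,a_j}\le t\Big].$$

With $I=[\ln L,\ln(KL)]$, define

$$\|p\|_m=\int_I\int\big|p\big(U^{(m)}(t,W)\big)\big|\,d\mu^{\otimes mq}(W)\,dt .$$

**Lemma 11.** *Let $q\ge q_k$ and $m\ge0$. Every real polynomial $p$ of degree at most $k$, in variables indexed by $[q]^m$ and with $p(\mathbf 0)=0$, satisfies*

$$\|p\|_m\ge\Big(\frac6q\Big)^m\sum_{\mathbf a}|p(e_{\mathbf a})| .$$

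*Proof.* For $m=0$ there is one variable, equal to 1 on $I$, and $|I|=\ln K\ge1$. For $m\ge1$, split the variables into $q$ *branches* according to $a_1$. Let $p_a$ be $p$ with all branches except branch $a$ set to zero. By induction, it suffices to prove

$$\|p\|_m\ge\frac6q\sum_{a=1}^q\|p_a\|_{m-1}.\tag{12}$$

*Step 1: reduction to one level.* Fix the rows $2,\dots,m$ of $W$, call them $W'$, and put $\Xi(x)=U^{(m-1)}(3x,W')$. Branch $a$ of $U^{(m)}(t,W)$ equals $\Xi(t-W_{1,a})$. Since $\Xi(x)=\mathbf 0$ for $x<0$, we identify all negative $x$ with a single point $*$. Define

$$f(x_1,\dots,x_q)=p(\Xi(x_1),\dots,\Xi(x_q)),\qquad f_a(x)=p_a(\Xi(x)).$$

The function $f$ is a sum of functions, each depending on at most $k$ of the $x_a$, and $f(*,\dots,*)=0$.

Let $\mu_t$ be the image of $\mu$ under $w\mapsto t-w$, and let $F(t)=\int|f|\,d\mu_t^{\otimes q}$. Then $\|p\|_m$ is the integral of $\int_IF(t)\,dt$ over $W'$.

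For $t\in I$ put $\lambda=e^t/(Kq)$, so that $L/(Kq)\le\lambda\le L/q\le1/2$. By (11), $\mu([0,t])\le(e^t-1)/(Kq)$. Also $t^2/(2T^2)\le1/L$. Hence

$$\mu_t(*)\ge1-\lambda,\qquad\frac{d\mu_t}{dx}\ge\Big(1-\frac1L\Big)\lambda e^{-x}\quad\text{on }[0,\ln L].\tag{13}$$

*Step 2: a polynomial in two parameters.* Let $\chi_a(x)\in\{\pm1\}$ be the sign of $f_a(x)$, chosen arbitrarily at zeros. For complex $\alpha$ and $\tau$, let $\nu_a$ be the complex measure with density $(\alpha+\tau\chi_a(x))e^{-x}$ on $[0,\ln L]$, and with an atom at $*$ that makes its total mass one. Put

$$G(\alpha,\tau)=\int f\,d(\nu_1\otimes\cdots\otimes\nu_q).$$

Each $\nu_a$ is affine in $(\alpha,\tau)$ and has mass one. So $G$ is a real polynomial of total degree at most $k$, and it does not depend on $t$. At $(\alpha,\tau)=(0,0)$ each $\nu_a$ is the unit mass at $*$. Therefore

$$\partial_\tau G(0,0)=\sum_{a=1}^q\int_0^{\ln L}|f_a(x)|e^{-x}dx .\tag{14}$$

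*Step 3: comparison with the Gaussian measure.* Let $t\in I$ and $\alpha=(1-2/L)\lambda$. Let $\tau=\mathrm i\rho$, with $\rho$ real and

$$|\rho|\le\rho_0:=\frac{\sqrt L}{Kq}\le\frac\lambda{\sqrt L}.$$

On $[0,\ln L]$, since $L\ge3$,

$$|\alpha+\mathrm i\rho\chi_a|^2\le\lambda^2\big[(1-2/L)^2+1/L\big]\le\lambda^2(1-1/L)^2 .$$

The atom of $\nu_a$ has real part $1-\alpha(1-1/L)$, which lies between $1/2$ and $1-\lambda+3/q$. Its imaginary part is at most $\rho_0$ in absolute value, and $\rho_0^2\le1/q$. Its modulus is therefore at most

$$1-\lambda+4/q\le(1+8/q)(1-\lambda).$$

By (13), $|\nu_a|\le(1+8/q)\mu_t$ as measures. Consequently $|G(\alpha,\mathrm i\rho)|\le e^8F(t)$ for all $|\rho|\le\rho_0$.

Bernstein's inequality [15] states that $|P'(0)|\le k\max_{[-1,1]}|P|$ for a polynomial $P$ of degree at most $k$. It extends to complex coefficients by rotating and taking real parts. Applied in the variable $\rho/\rho_0$, it gives

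$$|\partial_\tau G(\alpha,0)|\le\frac{e^8k}{\rho_0}F(t).\tag{15}$$

*Step 4: extrapolation.* As $t$ ranges over $I$, the variable $v=e^t/(KL)$ ranges over $[1/K,1]$, and $dv=v\,dt\le dt$. The parameter $\alpha$ is a constant multiple of $v$. So $\partial_\tau G(\alpha,0)$ is a polynomial in $v$ of degree less than $k$. Lemma 10, (14) and (15) yield

$$\sum_a\int_0^{\ln L}|f_a(x)|e^{-x}dx\le\frac{4e^8k^3}{\rho_0}\int_IF(t)\,dt .$$

On the left, keep only those $x$ with $3x\in I$. They lie in $[0,\ln L]$ and satisfy $e^{-x}\ge(KL)^{-1/3}$. Change the variable to $3x$ and integrate over $W'$. This gives

$$\|p\|_m\ge\frac{\rho_0}{12e^8k^3(KL)^{1/3}}\sum_a\|p_a\|_{m-1}=\frac1q\cdot\frac{e^2K^{5/3}}{12k^3}\sum_a\|p_a\|_{m-1}.$$

Since $K^{5/3}\ge3^{1/3}\cdot8k^3$, the middle factor exceeds 6. This proves (12). ∎

**Theorem 12.** *Let $k\ge1$, $q\ge q_k$ and $m\ge q^4$. For $H_{q,m}$,*

$$B_k=1\qquad\text{whenever }\ \ln q\le s\le m/25 .$$

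*If also $m$ exceeds a constant depending only on $\varepsilon$, then $s(B_k)\ge m/25$, whereas $s(P_e)\le\ln(n/\varepsilon)$.*

*Proof.* Since $s\ge\ln q>T^2/2$, we have $\sigma T<1$, and in particular $\sigma\le1/2$. Put $W_{j,a}=T(T+z_{(j,a)})$, so that

$$y_{(j,a)}=1-\sigma T+\sigma W_{j,a}/T.$$

Restrict to the outcomes in which every $W_{j,a}\ge0$ and every spine output lies in $(0,2)$. The spine condition has probability $(1-2Q(1/\sigma))^{3m}\ge2^{-m}$. The restricted law of $W$ is $\mu^{\otimes mq}$. All non-head outputs are positive, so only class 0 matters.

Define

$$c=\sum_{j=1}^m3^{-j}\Big(1-\sigma T+\sum_{i\in V_j}y_i\Big)\in(0,\tfrac72),\qquad t=-\frac{3T}\sigma(y_0+c).$$

Then

$$\langle g_{0,\mathbf a},y\rangle=\frac\sigma{3T}\Big(\sum_{j=1}^m3^{1-j}W_{j,a_j}-t\Big),$$

so the indicator vector of class 0 is $U^{(m)}(t,W)$.

For $t\in I$ we have $0<t\le T$, and hence $|y_0-1|\le5$. Given all non-head outputs, the density of $t$ on $I$ is thus at least

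$$\frac\sigma{3T}\cdot\frac{e^{-25s}}{\sigma\sqrt{2\pi}}\ge\frac{e^{-25s}}{8T}.$$

Let $p$ be a Bonferroni polynomial of degree at most $k$, and let $p^0$ be obtained by setting the variables outside class 0 to zero. Each of the $q^m$ values $p^0(e_{\mathbf a})$ is at least one, so $\|p^0\|_m\ge6^m$ by Lemma 11. As $p\ge0$,

$$\mathbb E\,p(X)\ge2^{-m}\,\frac{e^{-25s}}{8T}\,6^m\ge\frac{(3/e)^m}{8T}\ge1 .$$

The last step uses $m\ge q^4>e^{2T^2}$. Lemma 3 gives $B_k=1$.

For $s\le\ln q\le\frac14\ln m$ and large $m$, we have $B_k\ge P_e>\varepsilon$ by (4). Hence $s(B_k)\ge m/25$. The bound on $s(P_e)$ follows from (1). ∎

## VII. Results and Discussion

At $s=m/25$, the decoder of Theorem 12 fails with probability at most $ne^{-m/25}$. Yet there is a family of events with exactly the same intersection probabilities up to order $k$ whose union has probability one. The resulting loss is essentially the largest possible.

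**Corollary 13.** *Let $\Lambda_k(n)$ be the largest loss of $B_k$ over parity-check matrices with at most $n$ rows, at most $n$ columns and a nonzero fundamental cone. For fixed $k$ and $\varepsilon$,*

$$\Lambda_k(n)=10\log_{10}n+O(\ln\ln n)\ \text{dB}.$$

*The same formula holds for the LP-UB and the ILP-UB. Moreover, $\Lambda_k(n)=(10+o(1))\log_{10}n$ uniformly for $1\le k\le(\ln n)^{1/40}$.*

*Proof.* The cone is defined by at most $n^2+n$ inequalities, and each extreme ray is determined by fewer than $n$ tight ones. So $|\mathcal G|\le(n^2+n)^n$. If $w$ is the smallest pseudo-weight of a generator, then

$$Q(\sqrt{2sw})\le P_e\le\text{LP-UB}\le|\mathcal G|e^{-sw}.$$

Hence

$$\frac{s(\text{LP-UB})}{s(P_e)}\le\frac{2\ln(|\mathcal G|/\varepsilon)}{Q^{-1}(\varepsilon)^2}=O(n\ln n).$$

By (3), this bounds all the losses from above.

For the lower bound, take $q=q_k$ and $m=\lfloor(n-1)/(q+3)\rfloor$. In the stated range of $k$ we have $\ln q=O((\ln n)^{37/40})$, so $m\ge q^4$ for large $n$. Theorem 12 gives $s(B_k)/s(P_e)=\Omega\big(n/(q\ln n)\big)$. By (3), the same lower bound holds for the two union bounds. ∎

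The results also bear on the angle distribution studied in [1]. For every fixed $q$, the tree in the proof of Theorem 6 has an exponentially small average angle, and hence so does the minimum spanning tree. Nevertheless, the gain of the ILP-UB over the LP-UB is unbounded for $q\le3$. For $q\ge4$ it tends to

$$10\log_{10}\frac{\ln q}{\ln(q/3)}\ \text{dB},$$

which is about 6.8 dB for $q=4$ and is arbitrarily small for large $q$. A small average angle alone therefore does not determine the gain. On this family the deciding quantity is the *total* angle of the tree.

The code of $H_{q,m}$ has minimum distance two and a sparse matrix, but the ratios of required SNRs do not depend on these features. Repeating every bit $d$ times, with weight-two rows joining the copies, multiplies the length and the distance by $d$ and replaces $s$ by $ds$ in every bound. The block rows have disjoint supports, so their sums can be appended as dense redundant rows without changing the cone.

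Three limitations should be noted.

- The results concern constructed matrices. They make no claim about the Golay and BCH matrices tested in [1].
- The constant $q_k$ is enormous and has not been optimized. Only the results for orders up to three use small $q$.
- Definition 2 does not cover bounds that use extra events, as (1) does, or that rely on the events being Gaussian half-spaces. For example, a union of half-spaces in $\mathbb R^n$ admits an exact inclusion–exclusion identity of depth at most $n+1$ [12].

We do not know whether a loss of $\Omega(\ln n)$ dB persists when $k$ is a fixed positive power of $n$.

## VIII. Conclusions

We have bounded from below every Bonferroni-type bound of a given order on the generator error events of an explicit family of parity-check matrices. On part of this family, the spanning-tree bound gains an unbounded number of decibels over the union bound. On the rest, it is asymptotically optimal among bounds of orders two and three. For matrices with at most $n$ rows and columns, no order up to $(\ln n)^{1/40}$ reduces the leading term $10\log_{10}n$ dB of the worst-case loss. A bound with a smaller leading term must use higher orders or more of the structure of the channel.
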